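# Testable Implications and Inference for Comparisons of Conditional Distributions of Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when data can refute that the distribution of treatment effects is equal, or stochastically ordered, across subgroups. For an unconfounded treatment and outcomes with finite means and continuous positive densities, we give an explicit condition on Stein kernels under which an entire distribution belongs to the identified set. If the square roots of the Stein kernels of all conditional outcome distributions lie in an interval $[s,3s]$, then equality and first-order dominance have no testable implications beyond those for conditional average effects. The factor 3 cannot be increased. For a class of nonparametric models we obtain a necessary and sufficient condition for this reduction to means. For two subgroups and outcomes with finite third moments, we construct a test of dominance that is consistent against every refutable alternative. It is asymptotically locally most powerful wherever the two distributions of effects coincide and the potential outcomes have positive continuous joint densities.

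## 1 Introduction

This paper studies whether data can refute the hypothesis that the distribution of treatment effects is the same, or is stochastically ordered, across subgroups defined by covariates. Such heterogeneity is the main motivation of Lee (2021). He estimates the Makarov (1982) bounds on each conditional distribution, compares them across subgroups, and leaves the testing of stochastic dominance for future research.

A comparison of bounds does not settle the question. Two subgroups can have different bounds and the same distribution of effects. Their bounds can also overlap everywhere although no distribution is compatible with both, because the bounds are sharp only pointwise (Firpo and Ridder (2019)). To show that a hypothesis cannot be refuted, one must construct potential outcomes $(Y_1,Y_0)$ for which $Y_1$, $Y_0$ and $Y_1-Y_0$ have three prescribed distributions. Marx (2024) records the description of such triples as an open problem.

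We first give a construction of this kind for distributions with finite means and continuous positive densities. We describe a distribution by its mean and its *scale function*, the square root of its Stein kernel. From the scale functions of $Y_1$ and $Y_0$ we compute a lower and an upper envelope. Every distribution with the correct mean and a scale function between the envelopes is a possible distribution of $Y_1-Y_0$ (Theorem 2.1). No symmetry, unimodality or parametric form is required.

We then compare subgroups under unconfoundedness. Suppose that one positive continuous function of at most linear growth lies between the envelopes of every subgroup. Then any hypothesis of equality or dominance is compatible with the data exactly when the conditional average effects satisfy it (Theorem 2.2). This holds for any number of subgroups if the scale functions of the outcomes vary by a factor of at most 3, and that factor is sharp (Corollary 2.3). For models generated by a family of Lipschitz scale functions, a quadrilateral inequality is necessary and sufficient for the same conclusion (Theorem 2.4). Theorem 2.5 gives a second sufficient condition, suited to heavy-tailed outcomes.

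Finally, we solve the testing problem for two subgroups under moment conditions (Theorem 3.1). Our test controls asymptotic size uniformly and detects every refutable violation of dominance. At regular points where the two distributions of effects coincide, no valid test has more local power than a $t$-test for the difference in average effects, and our test attains that power.

We do not characterize the identified set for arbitrary marginal distributions. The envelopes describe a subset of it, and they can cross.

This paper contributes to three strands of the literature. The first is partial identification of the distribution of treatment effects. Fan and Park (2010) and Firpo and Ridder (2019) give necessary conditions on this distribution, and Ji, Lei and Spector (2023) bound its linear functionals by duality. The closest work on dominance is Firpo, Galvao and Parker (2023), who test the necessary condition that one lower Makarov bound lies below another upper bound. We supply sufficient conditions and a power envelope.

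The second strand is testing for treatment effect heterogeneity. Crump, Hotz, Imbens and Mitnik (2008) test whether the conditional average effect is constant. Bitler, Gelbach and Hoynes (2017) test whether effects are constant *within* subgroups. Our hypotheses leave heterogeneity within subgroups unrestricted. The local analysis is in the spirit of Chen and Santos (2018).

The third strand is *joint mixability*: several distributions are jointly mixable if they can be coupled to have a constant sum. Explicit criteria are available for monotone densities, symmetric unimodal densities and elliptical distributions (Wang and Wang (2016)). Mao, Wang and Wang (2019) and Chaudhary and Khandelwal (2026) study the case of two uniform marginals. To our knowledge, the criterion in terms of Stein kernels (Proposition A.1) is new.

Several ingredients of its proof come from earlier work. The kernel is due to Stein (1986), and Bibby, Skovgaard and Sørensen (2005) study the associated diffusion. The link between the maximum principle and invariant measures goes back to Echeverría (1982). Borell (2008) combines a maximum principle with polygon inequalities to prove Gaussian Brunn–Minkowski inequalities. For normal marginals, our construction is related to the known device of completing a martingale to two Brownian motions, used for example by Ercan (2026).

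Section 2 contains the identification results, Section 3 develops the test, and Section 4 concludes. Proofs are in the Appendix.

We use the following notation. $\Phi$ and $\phi$ are the standard normal distribution function and density, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. A coupling is a joint distribution with given marginals. We write $t_+=\max(t,0)$. The relation $A\le_{cx}B$ means that $\mathbb E[g(A)]\le\mathbb E[g(B)]$ for all convex $g$.

## 2 Model and Identification

### 2.1 Identification Under the Unconfoundedness Condition

We observe covariates $X\in\mathcal X\subseteq\mathbb R^{d_x}$, a binary treatment $D$, and $Y=DY_1+(1-D)Y_0$. The treatment effect is $\Delta=Y_1-Y_0$. Let $F_{d|X}(\cdot|x)$ and $F_{\Delta|X}(\cdot|x)$ be fixed Borel versions of the conditional distributions of $Y_d$ and $\Delta$. Let $\mathcal F$ be the set of distributions on $\mathbb R$ with a finite mean and a continuous, everywhere positive density.

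**Assumption 2.1.** $(Y_1,Y_0)\perp D\mid X$, and $0<\Pr(D=1|X=x)<1$ for all $x$.

**Assumption 2.2.** $F_{d|X}(\cdot|x)\in\mathcal F$ for all $d$ and $x$.

Assumption 2.1 identifies both conditional marginals, and hence $\tau(x)\equiv\mathbb E[\Delta|X=x]$. It leaves their coupling unrestricted. The identified set for $F_{\Delta|X}(\cdot|x)$ is therefore the set $\Theta(x)$ of distributions of $Y_1-Y_0$ over all couplings of $F_{1|X}(\cdot|x)$ and $F_{0|X}(\cdot|x)$.

A Borel family $\{F(\cdot|x)\}$ is *compatible with the data* if $F(\cdot|x)\in\Theta(x)$ for every $x$. A single model then generates both the family and the data. Indeed, the couplings that produce $F(\cdot|x)$ form a nonempty compact set, so one can be chosen as a Borel function of $x$ (Kechris (1995), Theorem 18.18). One then draws $D$ independently given $X$.

For $F\in\mathcal F$ with density $f$ and mean $m$, define the scale function
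$$
\sigma_F(y)\equiv\left(\frac1{f(y)}\int_y^\infty(t-m)f(t)\,dt\right)^{1/2}.
$$
It is continuous and positive, and its square is the Stein kernel of $F$. For a normal distribution it is constant and equals the standard deviation.

The construction can be inverted. Call $\sigma$ *admissible* if it is continuous, positive and of at most linear growth. Let $\Pi(\sigma,m)$ be the distribution with density proportional to
$$
\sigma(y)^{-2}\exp\left(-\int_m^y\frac{t-m}{\sigma(t)^2}\,dt\right).
$$

**Lemma 2.1.** *If $\sigma$ is admissible, then $\Pi(\sigma,m)$ belongs to $\mathcal F$, has mean $m$ and scale function $\sigma$, and is stochastically increasing in $m$.*

Let $\sigma_d(\cdot|x)$ be the scale function of $F_{d|X}(\cdot|x)$. Define
$$
\sigma^L(\delta|x)\equiv\sup_y\big|\sigma_1(y|x)-\sigma_0(y-\delta|x)\big|,\qquad
\sigma^U(\delta|x)\equiv\inf_y\big\{\sigma_1(y|x)+\sigma_0(y-\delta|x)\big\}.
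$$

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $x\in\mathcal X$. If $F\in\mathcal F$ has mean $\tau(x)$ and*
$$
\sigma^L(\delta|x)\le\sigma_F(\delta)\le\sigma^U(\delta|x)\quad\text{for all }\delta\in\mathbb R,\tag{1}
$$
*then $F\in\Theta(x)$.*

The envelopes resemble the Makarov bounds, but their role is the opposite. Lying between the Makarov bounds is necessary for membership in $\Theta(x)$. Condition (1), together with the correct mean, is sufficient.

If the marginals are normal with standard deviations $s_1$ and $s_0$, the envelopes are $|s_1-s_0|$ and $s_1+s_0$. These are the sharp bounds on the standard deviation of $\Delta$. The theorem also covers the nonconstant scale functions between them, which correspond to nonnormal distributions of effects.

### 2.2 Comparisons Across Subgroups

For a relation $R\subseteq\mathcal X\times\mathcal X$, consider the hypothesis
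$$
H_R:\quad F_{\Delta|X}(\delta|x')\le F_{\Delta|X}(\delta|x)\quad\text{for all }\delta\text{ and all }(x,x')\in R.
$$
Taking $R=\mathcal X\times\mathcal X$ gives $\Delta\perp X$. Other choices state that one subgroup dominates another, that effects increase stochastically with income, or that their distribution depends only on a subset of the covariates. Since dominance orders means, $H_R$ implies
$$
\tau(x)\le\tau(x')\quad\text{for all }(x,x')\in R.\tag{2}
$$

We call $H_R$ compatible with the data if some compatible family satisfies it. We say that *comparisons reduce to means* if, for every $R$, $H_R$ is compatible with the data if and only if (2) holds.

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Suppose that an admissible function $\sigma$ satisfies $\sigma^L(\delta|x)\le\sigma(\delta)\le\sigma^U(\delta|x)$ for all $\delta$ and $x$. Then the family $\{\Pi(\sigma,\tau(x)):x\in\mathcal X\}$ is compatible with the data, and comparisons reduce to means.*

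On any set of data distributions that satisfy the theorem, a test has level $\alpha$ for $H_R$ if and only if it has level $\alpha$ for (2). This is true at every sample size, and for continuous as well as discrete covariates.

**Corollary 2.3.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) Suppose that $s\le\sigma_d(y|x)\le3s$ for some $s>0$ and all $d,y,x$. Then the data are compatible with*
$$
\Delta=\tau(X)+2sZ,\qquad Z\sim N(0,1),\quad Z\perp X,
$$
*and comparisons reduce to means.*

*(ii) The condition in (i) holds if every normal quantile plot $z\mapsto F_{d|X}^{-1}(\Phi(z)|x)$ has slope in $[s,3s]$.*

*(iii) If $3s$ is replaced by $\beta s$ for any $\beta>3$, comparisons need not reduce to means.*

The simulation design of Lee (2021, Section 5) illustrates Theorem 2.2. Its outcomes are conditionally normal with standard deviations $1+x$ and $1+0.9x$, where $|x|<1$. Thus $\sigma^L=0.1|x|$ and $\sigma^U=2+1.9x$, and the data are compatible with $\Delta=\tau(X)+0.1Z$. The scale of the Makarov bounds changes greatly with $x$, but the distribution of effects need only change in location.

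We next show that the envelope condition is also necessary when the conclusion must hold throughout a model. Let $\mathcal S$ be a nonempty set of functions on $\mathbb R$ with a common Lipschitz constant and a common positive lower bound. Let $\mathcal M(\mathcal S)$ consist of all data distributions, with any covariate support, that satisfy Assumption 2.1 and
$$
F_{d|X}(\cdot|x)=\Pi(\varepsilon\sigma_{dx},m_{dx}),\qquad \sigma_{dx}\in\mathcal S,\quad m_{dx}\in\mathbb R.
$$
The dispersion parameter $\varepsilon>0$ is arbitrary but common to all $(d,x)$.

**Theorem 2.4.** *Comparisons reduce to means at every member of $\mathcal M(\mathcal S)$ if and only if*
$$
\sigma_1(y_1)\le\sigma_2(y_2)+\sigma_3(y_3)+\sigma_4(y_4)\tag{3}
$$
*for all $\sigma_1,\dots,\sigma_4\in\mathcal S$ and all $y_1,\dots,y_4$ with $y_1-y_2=y_3-y_4$. If (3) fails, some member has two subgroups with equal average effects and disjoint identified sets.*

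For example, (3) holds for $\mathcal S=\{\sqrt{b^2+y^2}:s\le b\le3s\}$, by the triangle inequality in $\mathbb R^2$. This family generates Pearson type IV distributions, which have power tails and can be skewed.

The next result restricts the quantile effects instead of the scale functions. Let $\xi$ have the Laplace density $e^{-|t|}/2$.

**Assumption 2.3.** There is $s>0$ such that each $F_{d|X}(\cdot|x)$ is the distribution of $W_{dx}+s\xi$ for some $W_{dx}$ independent of $\xi$.

For a twice continuously differentiable density $f$, this requirement is the inequality $s^2f''\le f$. The density of $W_{dx}$ is then $f-s^2f''$. Logistic and Student distributions satisfy it for small $s$, and so do all their location mixtures. Let $q(u|x)$ be the $u$-quantile of $W_{1x}$ minus that of $W_{0x}$, and let $U$ be uniform on $(0,1)$.

**Theorem 2.5.** *Suppose that Assumptions 2.1–2.3 hold and that*
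$$
q(U|x)-\tau(x)\le_{cx}2s\xi\quad\text{for all }x.\tag{4}
$$
*Then the data are compatible with $\Delta=\tau(X)+2s\xi$, where $\xi\perp X$, and comparisons reduce to means. Condition (4) holds if $|q(u|x)-\tau(x)|\le2s$ for all $u$ and $x$.*

A local version of the reduction needs no condition on shape and allows bounded outcomes. Call a distribution $\pi$ of $(Y_1,Y_0)$ *regular* if:

- its marginals have densities $f_1$ and $f_0$;
- it is concentrated on a product $I_1\times I_0$ of open intervals; and
- on each compact subset of $I_1\times I_0$, it dominates a positive multiple of Lebesgue measure.

Any positive continuous joint density on an open rectangle is regular.

**Proposition 2.1.** *Let $\pi$ be regular, and let $J_d\subset I_d$ be nondegenerate compact intervals. There is $\eta>0$ with the following property. Suppose that $r_d$ vanishes outside $J_d$, $|r_d|\le\eta$ and $\int r_d=0$ for $d=0,1$, and that $\int yr_1(y)\,dy=\int yr_0(y)\,dy$. Then some coupling of $f_1+r_1$ and $f_0+r_0$ gives $Y_1-Y_0$ the same distribution as $\pi$ does.*

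### 2.3 Comparisons with an Endogenous Treatment

Let $F_{d|d',X}$ denote the distribution of $Y_d$ given $D=d'$ and $X$. Lee (2021) replaces unconfoundedness by the conditions
$$
F_{d|1,X}\le F_{d|0,X}\quad\text{and}\quad F_{1|d,X}\le F_{0|d,X},\qquad d=0,1.\tag{5}
$$
Here even the restriction on means disappears, for an elementary reason.

**Proposition 2.2.** *If a model satisfying (5) generates the data, then so does a model satisfying (5) in which $\Delta=0$. Hence no hypothesis $H_R$ can be refuted under (5) alone.*

In particular, differences between the bounds obtained under (5) do not establish that the distributions of effects differ.

## 3 Inference

### 3.1 Test Procedure

Let $\mathcal X=\{A,B\}$, and consider the hypothesis that effects in $B$ dominate those in $A$:
$$
H_0:\quad F_{\Delta|X}(\delta|B)\le F_{\Delta|X}(\delta|A)\quad\text{for all }\delta.
$$
We maintain Assumption 2.1 but not Assumptions 2.2 and 2.3.

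Let $P$ be the distribution of $(Y,D,X)$. Let $p_{dx}$ be the probability of the cell $\{D=d,X=x\}$, and let $m_{dx}$ and $v_{dx}$ be the mean and variance of $Y$ in that cell. Let $\mathcal P_C$ be the set of $P$ such that, in every cell, $p_{dx}\ge1/C$, $v_{dx}\ge1/C$ and $\mathbb E[|Y|^3\mid D=d,X=x]\le C$.

**Assumption 3.1.** The data are $n$ independent draws from $P$, and $P\in\mathcal P_C$ for some $C<\infty$.

Define
$$
\Gamma(P)\equiv\min\mathbb E\big[(Y_{1A}-Y_{0A}-Y_{1B}+Y_{0B})_+\big],
$$
where the minimum is over couplings with $Y_{dx}\sim F_{d|X}(\cdot|x)$. The test $\psi_n^*$ has three steps.

1. From the cell sizes $n_{dx}$, sample means and sample variances, compute
$$
T_n=\frac{\hat\tau(A)-\hat\tau(B)}{\big(\sum_{d,x}\hat v_{dx}/n_{dx}\big)^{1/2}}.
$$
2. Compute $\hat\Gamma_n$ by evaluating $\Gamma$ at the four empirical distributions. This is a linear program.
3. Reject $H_0$ if $T_n>z_{1-\alpha}$ or $\hat\Gamma_n>n^{-1/4}$.

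If either statistic is undefined, the test does not reject.

### 3.2 Asymptotic Theory

A sequence of tests $\psi_n$ has *asymptotic level $\alpha$* if, for every $C$,
$$
\limsup_{n\to\infty}\ \sup\{\mathbb E_P[\psi_n]:P\in\mathcal P_C\text{ is compatible with }H_0\}\le\alpha.
$$

Suppose that $P$ has cell densities $f_{dx}$. Let $g=(g_{dx})$ be bounded with $\int g_{dx}f_{dx}=0$. The local alternative $P_{n,g}$ has the same cell probabilities as $P$ and has densities $f_{dx}(1+g_{dx}/\sqrt n)$. Define
$$
\theta_x(g)\equiv\int y\,(g_{1x}f_{1x}-g_{0x}f_{0x})\,dy,\qquad
\theta(g)\equiv\theta_A(g)-\theta_B(g),\qquad
\omega^2\equiv\sum_{d,x}\frac{v_{dx}}{p_{dx}}.
$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $\alpha\in(0,1)$.*

*(i) $\psi_n^*$ has asymptotic level $\alpha$.*

*(ii) If $P$ is not compatible with $H_0$, then $\mathbb E_P[\psi_n^*]\to1$.*

*(iii) Suppose that $P$ is generated by regular conditional distributions of $(Y_1,Y_0)$ with $F_{\Delta|X}(\cdot|A)=F_{\Delta|X}(\cdot|B)$. Then, for every $g$ with $\theta(g)\ge0$ and every sequence $\psi_n$ of asymptotic level $\alpha$,*
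$$
\limsup_{n\to\infty}\mathbb E_{P_{n,g}}[\psi_n]\le\Phi\left(\frac{\theta(g)}{\omega}-z_{1-\alpha}\right)=\lim_{n\to\infty}\mathbb E_{P_{n,g}}[\psi_n^*].
$$
*The inequality also holds for tests whose level is controlled only under equality of the two distributions of effects.*

The bound in (iii) is the local power of the $t$-test. Local changes in spread, skewness or quantile effects cannot be detected unless they change the difference in average effects.

The points covered by (iii) are dense in total variation among data distributions that have cell densities, satisfy Assumption 3.1 and are compatible with equality. To see this, mix both conditional distributions of $(Y_1,Y_0)$ with a small weight of the same bivariate normal distribution.

The gain over a comparison of bounds can be large. Suppose that all four outcome distributions are normal with unit variance. The Makarov bounds in subgroup $x$ are
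$$
\big(2\Phi((\delta-\tau(x))/2)-1\big)_+\quad\text{and}\quad\min\{2\Phi((\delta-\tau(x))/2),1\}.
$$
The lower bound for $B$ exceeds the upper bound for $A$ somewhere only if $\tau(A)-\tau(B)>4\Phi^{-1}(3/4)\approx2.7$. By Corollary 2.3, $H_0$ is refutable exactly when $\tau(A)-\tau(B)>0$.

## 4 Conclusion

This paper gives explicit conditions under which equality and dominance of conditional distributions of treatment effects can be refuted only through conditional average effects. The main condition comes from a new sufficient criterion for membership in the identified set, and it is exact for the models in Theorem 2.4. For two subgroups, a $t$-test supplemented by a linear program is consistent against all refutable alternatives and locally optimal at regular points of equality.

Two questions remain. One is to find comparably sharp global conditions for bounded or discrete outcomes. The other is to find optimal tests at boundary points of the null hypothesis where a restriction other than (2) binds.

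## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 2.1

Let $w(y)=\exp(-\int_m^y(t-m)\sigma(t)^{-2}dt)$. Since $\sigma$ grows at most linearly, $w(y)\to0$ as $|y|\to\infty$. Moreover, $w'=-(y-m)w/\sigma^2$, so
$$
\int_m^\infty(y-m)\frac{w}{\sigma^2}\,dy=\int_{-\infty}^m(m-y)\frac{w}{\sigma^2}\,dy=1.
$$
Hence $w/\sigma^2$ is integrable, and the density $f=cw/\sigma^2$ has mean $m$. Also $\int_y^\infty(t-m)f\,dt=cw(y)=\sigma(y)^2f(y)$, so the scale function is $\sigma$.

For $m'>m$, the likelihood ratio of $\Pi(\sigma,m')$ to $\Pi(\sigma,m)$ is proportional to $\exp((m'-m)\int_0^y\sigma^{-2})$. It is increasing in $y$, which implies the stochastic ordering. ∎

### A.2 A Coupling Lemma

Fix $k\ge2$, and let $\mathcal H=\{y\in\mathbb R^k:\sum_iy_i=0\}$. Nonnegative functions $\sigma_1,\dots,\sigma_k$ satisfy the *polygon condition* if
$$
2\max_i\sigma_i(y_i)\le\sum_i\sigma_i(y_i)\quad\text{for all }y\in\mathcal H.\tag{A.1}
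$$

**Lemma A.1.** *Let $\sigma_i:\mathbb R\to[0,\infty)$ be continuous and satisfy (A.1). Let $\nu$ be a probability measure on $\mathcal H$ with marginals $\nu_i$ and finite means $m_i$. Let $\kappa,\lambda\ge0$ with $\kappa+\lambda>0$, and define*
$$
L_iu(t)=\sigma_i(t)^2u''(t)-\kappa(t-m_i)u'(t)+\lambda\left(\int u\,d\nu_i-u(t)\right).
$$
*There is a probability measure $\pi$ on $\mathcal H$, with finite first moments, whose marginals satisfy $\int L_iu\,d\pi_i=0$ for all $i$ and all $u\in C_c^2(\mathbb R)$.*

*Proof.* For a vector $\mathbf u=(u_1,\dots,u_k)$ of $C^2$ functions of at most linear growth, put $\mathcal A\mathbf u(y)=\sum_iL_iu_i(y_i)$.

*Step 1: if $G(y)=\sum_iu_i(y_i)$ attains its maximum over $\mathcal H$ at $y^*$, then $\mathcal A\mathbf u(y^*)\le0$.*

The first- and second-order conditions give
$$
\sum_iu_i'(y_i^*)z_i=0,\qquad\sum_iu_i''(y_i^*)z_i^2\le0\qquad\text{for all }z\in\mathcal H.
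$$
Taking $z=y^*-m$ shows that the terms in $\kappa$ sum to zero. The terms in $\lambda$ sum to $\lambda(\int G\,d\nu-G(y^*))\le0$.

By (A.1), the numbers $\sigma_i(y_i^*)$ are the side lengths of a closed, possibly degenerate, planar polygon. Thus there are vectors $(a_i,b_i)$ with $a_i^2+b_i^2=\sigma_i(y_i^*)^2$ and $a,b\in\mathcal H$. Adding the second-order conditions for $z=a$ and $z=b$ gives $\sum_i\sigma_i(y_i^*)^2u_i''(y_i^*)\le0$.

*Step 2: a coercive penalty.*

Choose $v\in C^2(\mathbb R)$ with $v(t)=|t|$ for $|t|\ge1$, and put $V=-\mathcal A(v,\dots,v)$. The function $V$ is continuous. Since $v''$ has compact support, there is a constant $C_0$ such that
$$
V(y)\ge(\kappa+\lambda)\sum_i|y_i|-C_0.\tag{A.2}
$$
Let $\mathcal D=(C_c^2(\mathbb R))^k$. For $\mathbf u\in\mathcal D$, the function $\mathcal A\mathbf u$ is bounded and continuous, and $\sum_i(u_i-v)(y_i)$ attains a maximum on $\mathcal H$. Step 1 gives
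$$
\inf_{\mathcal H}(\mathcal A\mathbf u+V)\le0.\tag{A.3}
$$

*Step 3: compactness.*

Let $\mathcal K_{\mathbf u}$ be the set of probability measures on $\mathcal H$ with $\int(\mathcal A\mathbf u+V)\,d\pi\le1$. It is tight by (A.2). It is weakly closed because the integrand is continuous and bounded below. Hence it is compact.

Suppose that $\mathcal K_{\mathbf u^1},\dots,\mathcal K_{\mathbf u^N}$ have empty intersection. Then the convex hull of the vectors
$$
\big(\mathcal A\mathbf u^j(y)+V(y)\big)_{j\le N},\qquad y\in\mathcal H,
$$
does not meet the open orthant $(-\infty,1)^N$. The separating hyperplane theorem gives weights $c_j\ge0$, summing to one, such that $\sum_jc_j(\mathcal A\mathbf u^j+V)\ge1$ on $\mathcal H$. This contradicts (A.3) for $\mathbf u=\sum_jc_j\mathbf u^j$.

By the finite intersection property, some $\pi$ belongs to every $\mathcal K_{\mathbf u}$. Taking $\mathbf u=0$ shows that $V$ and $\sum_i|y_i|$ are $\pi$-integrable. Replacing $\mathbf u$ by $t\mathbf u$ and letting $t\to\pm\infty$ gives $\int\mathcal A\mathbf u\,d\pi=0$. Taking $\mathbf u$ with one nonzero component completes the proof. ∎

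**Proposition A.1.** *Let $F_1,\dots,F_k\in\mathcal F$ have means that sum to zero and scale functions that satisfy (A.1). Then they have a coupling concentrated on $\mathcal H$.*

*Proof.* Apply Lemma A.1 with $\kappa=1$, $\lambda=0$ and $\nu$ the point mass at the vector of means. We show that $\pi_i=F_i$. Fix $i$, and write $\sigma$, $f$ and $m$ for the scale function, density and mean of $F_i$.

Put $\zeta=\sigma^2\pi_i$. In the sense of distributions, $\zeta''+((y-m)\pi_i)'=0$. Hence, for some constant $c$,
$$
\zeta'+(y-m)\sigma^{-2}\zeta=c.
$$
Thus $\zeta'$ is a locally finite measure, so $\zeta$ is a locally bounded function. The equation then shows that $\zeta$ is continuous, and therefore continuously differentiable.

The function $w(y)=\sigma(y)^2f(y)=\int_y^\infty(t-m)f(t)\,dt$ is positive and bounded. It solves the same equation with $c=0$. Consequently $(\zeta/w)'=c/w$.

If $c\ne0$, boundedness of $w$ would make $\zeta/w$ negative near $+\infty$ or $-\infty$. This is impossible, so $c=0$ and $\pi_i$ is proportional to $F_i$. Both are probability measures, so they are equal. ∎

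### A.3 Proof of Theorem 2.1

The scale function of $-Y$ at $-y$ equals that of $Y$ at $y$. Consider the distributions of $Y_1$, $-Y_0$ and $-\Delta$, where $Y_d\sim F_{d|X}(\cdot|x)$ and $\Delta\sim F$. Their means sum to zero.

A point of $\mathcal H$ has the form $(y,-(y-\delta),-\delta)$. At this point, (A.1) reads
$$
|\sigma_1(y|x)-\sigma_0(y-\delta|x)|\le\sigma_F(\delta)\le\sigma_1(y|x)+\sigma_0(y-\delta|x),
$$
which follows from (1). Proposition A.1 gives a coupling under which $Y_1-Y_0=\Delta$. ∎

### A.4 Proof of Theorem 2.2

Lemma 2.1 and Theorem 2.1 give $\Pi(\sigma,\tau(x))\in\Theta(x)$ for all $x$, and this family is Borel. If (2) holds, the family satisfies $H_R$ because $\Pi(\sigma,m)$ is stochastically increasing in $m$. Conversely, $H_R$ implies (2). ∎

### A.5 Proof of Corollary 2.3

(i) We have $\sigma^L\le2s\le\sigma^U$, and $\Pi(2s,m)=N(m,4s^2)$. Apply Theorem 2.2.

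(ii) Let $\Psi$ be the quantile plot, so that the outcome is distributed as $\Psi(Z)$. Its density at $\Psi(z)$ is $\phi(z)/\Psi'(z)$. Its scale function therefore satisfies
$$
\sigma(\Psi(z))^2=\Psi'(z)\,\frac{\operatorname{Cov}(\Psi(Z),\mathbf 1\{Z>z\})}{\phi(z)}.
$$
The functions $\Psi(t)-st$ and $3st-\Psi(t)$ are nondecreasing, and $\operatorname{Cov}(Z,\mathbf 1\{Z>z\})=\phi(z)$. Hence the fraction lies in $[s,3s]$. So does $\Psi'(z)$, and therefore so does $\sigma$.

(iii) Take two subgroups with centered normal outcomes. Let the standard deviations be $(\beta s,s)$ in the first and $(s,s)$ in the second. Both average effects are zero. The standard deviation of $\Delta$ is at least $(\beta-1)s>2s$ in the first subgroup and at most $2s$ in the second. Thus equality is not compatible with the data. ∎

### A.6 Proof of Theorem 2.4

Suppose that (3) holds, and define
$$
\sigma^*(\delta)=\inf\{\sigma(y)+\tilde\sigma(y-\delta):\sigma,\tilde\sigma\in\mathcal S,\ y\in\mathbb R\}.
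$$
This function is Lipschitz and positive, hence admissible. Applying (3) with common difference $\delta$, and then with common difference $-\delta$, gives
$$
|\sigma(y)-\tilde\sigma(y-\delta)|\le\sigma^*(\delta)\quad\text{for all }\sigma,\tilde\sigma\in\mathcal S\text{ and all }y.
$$
Thus $\varepsilon\sigma^*$ lies between the envelopes of every subgroup, and Theorem 2.2 applies.

For the converse, let $K>0$ be a common Lipschitz constant. Fix $\sigma\in\mathcal S$ and $m$, and let $Y\sim\Pi(\varepsilon\sigma,m)$. Tonelli's theorem and the definition of the scale function give
$$
\operatorname{Var}(Y)=\varepsilon^2\,\mathbb E[\sigma(Y)^2].
$$
For large $|y|$ we have $\sigma(y)\le2K|y-m|$. The product of $\sigma^2$ and the density is then $O(|y|^{-1/(4K^2\varepsilon^2)})$, so the variance is finite when $2K\varepsilon<1$. By the triangle inequality in $L^2$,
$$
|\operatorname{sd}(Y)-\varepsilon\sigma(m)|\le\varepsilon K\operatorname{sd}(Y).
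$$
Hence $\operatorname{sd}(Y)/\varepsilon\to\sigma(m)$ as $\varepsilon\to0$.

Suppose that (3) fails at $(\sigma_j,y_j)_{j\le4}$. Let $s_j$ be the standard deviation of $\Pi(\varepsilon\sigma_j,y_j)$. For small $\varepsilon$, we have $s_1-s_2>s_3+s_4$. Use distributions 1 and 2 for the treated and control outcomes of one subgroup, and distributions 3 and 4 for those of another.

The average effects agree because $y_1-y_2=y_3-y_4$. The standard deviation of $\Delta$ is at least $s_1-s_2$ in the first subgroup and at most $s_3+s_4$ in the second. The identified sets are therefore disjoint. ∎

### A.7 Proof of Theorem 2.5

Fix $x$, and shift $Y_1$ so that $\tau(x)=0$. For a probability measure $\mu$ with finite mean, let $\Lambda_\mu(t)=\int(t-y)_+\,d\mu(y)$. Then $\Lambda_\mu''=\mu$. If $\ell_b$ is the density of $b\xi$, direct integration gives
$$
\mathbb E[(t-b\xi)_+]-t_+=b^2\ell_b(t).\tag{A.4}
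$$

*Step 1: choice of coefficients.*

Let $\mu_1,\mu_2,\mu_3$ be the distributions of $Y_1$, $-Y_0$ and $2s\xi$. Let $Q_d$ be the quantile function of $W_{dx}$. Let $\nu$ be the distribution of $(Q_1(U),-Q_0(U),-q(U|x))$, which is concentrated on $\mathcal H$. Set
$$
\sigma_1=\sigma_2=s,\qquad\sigma_3^2=\frac{\Lambda_{\mu_3}-\Lambda_{\nu_3}}{\ell_{2s}}.
$$
Condition (4) and the symmetry of $\xi$ give $\sigma_3^2\ge0$. Jensen's inequality gives $\Lambda_{\nu_3}(t)\ge t_+$, so (A.4) gives $\sigma_3\le2s$. The $\sigma_i$ are thus continuous and bounded, and they satisfy (A.1). We also have
$$
\sigma_i^2\mu_i=(\Lambda_{\mu_i}-\Lambda_{\nu_i})\,dt,\qquad i=1,2,3.\tag{A.5}
$$
For $i=3$ this is the definition. For $i=1,2$ it follows by averaging translates of (A.4).

Apply Lemma A.1 with $\kappa=0$ and $\lambda=1$. It gives a distribution $\pi$ on $\mathcal H$ with $(\sigma_i^2\pi_i)''=\pi_i-\nu_i$.

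*Step 2: $\pi_i=\mu_i$.*

The measure $\sigma_i^2\pi_i$ has a density equal to $\Lambda_{\pi_i}-\Lambda_{\nu_i}$ plus an affine function. This measure is finite, while $\Lambda_{\pi_i}-\Lambda_{\nu_i}$ tends to zero at $-\infty$ and has a finite limit at $+\infty$. Both the affine function and that limit must therefore be zero. Thus $\pi_i$ also satisfies (A.5), and in particular $\Lambda_{\pi_i}\ge\Lambda_{\nu_i}$.

The function $G=\Lambda_{\pi_i}-\Lambda_{\mu_i}$ is continuous and vanishes at $\pm\infty$. It satisfies
$$
G''=\pi_i-\mu_i,\qquad\sigma_i^2G''=G\,dt.
$$
Where $\sigma_i=0$, we have $\Lambda_{\mu_i}=\Lambda_{\nu_i}$, so $G\ge0$. On a component of $\{G<0\}$ we therefore have $\sigma_i>0$, and $G$ is concave. Since $G$ tends to zero at both ends of the component, no such component exists.

On $\{G>0\}$, the identity $\sigma_i^2G''=G\,dt$ shows that $\{\sigma_i=0\}$ has Lebesgue measure zero. It then has $\mu_i$-measure zero as well. Hence $G''\ge0$ on $\{G>0\}$. By convexity and the same boundary argument, this set is also empty. So $G=0$ and $\pi_i=\mu_i$.

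*Step 3: conclusion.*

Under $\pi$, the difference $Y_1-Y_0$ is distributed as $2s\xi$. Undoing the shift gives a compatible location family, which satisfies $H_R$ whenever (2) holds.

Finally, a centered variable with values in $[-2s,2s]$ is dominated in convex order by the symmetric variable with values $\pm2s$. The latter is distributed as $\mathbb E[2s\xi\mid\operatorname{sign}\xi]$. Jensen's inequality then gives (4). ∎

### A.8 Proof of Proposition 2.1

Choose smooth probability densities $\gamma_d$ supported in $J_d$. Let $K_d(y)=\int_{-\infty}^yr_d$. This function is Lipschitz and vanishes outside $J_d$. Integration by parts shows that $\int K_1=\int K_0$; call this number $a$. Define
$$
M(y_1,y_0)=K_1(y_1)\gamma_0(y_0)+\gamma_1(y_1)K_0(y_0)-a\gamma_1(y_1)\gamma_0(y_0),\qquad
h=\frac{\partial M}{\partial y_1}+\frac{\partial M}{\partial y_0}.
$$
The marginals of $M$ are $K_1$ and $K_0$. For every smooth $u$, integration by parts gives
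$$
\iint u(y_d)\,h=\int u\,r_d,\qquad\iint u(y_1-y_0)\,h=0.
$$
The function $h$ vanishes outside $J_1\times J_0$. It satisfies $|h|\le C_1\eta$, where $C_1$ depends only on the $J_d$ and $\gamma_d$. By regularity, $\pi+h\,dy_1dy_0$ is nonnegative for small $\eta$. It is the required coupling. ∎

### A.9 Proof of Proposition 2.2

Condition (5) gives $F_{1|1,X}\le F_{0|1,X}\le F_{0|0,X}$. Thus, given $X$, the observed outcome among the treated dominates the observed outcome among the controls. Set $Y_1=Y_0=Y$. This model generates the data. It satisfies the first part of (5) by the dominance just shown, and the second part with equality. ∎

### A.10 Proof of Theorem 3.1

*Step 1: $P$ is compatible with $H_0$ if and only if $\Gamma(P)=0$.*

The minimum defining $\Gamma$ is attained, because the set of couplings is weakly compact and the objective is lower semicontinuous. If $\Gamma(P)=0$, a minimizer satisfies $Y_{1A}-Y_{0A}\le Y_{1B}-Y_{0B}$ almost surely, so $H_0$ is compatible with $P$.

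Conversely, take a model satisfying $H_0$. Couple the two effects through their quantile functions, and draw each pair of potential outcomes conditionally on its effect. This coupling has objective value zero.

*Step 2: parts (i) and (ii).*

Replace each coordinate of a coupling by its quantile coupling with a new marginal. This changes the objective by at most the sum of the $L^1$ distances between the old and new distribution functions. Hence
$$
|\hat\Gamma_n-\Gamma(P)|\le\sum_{d,x}\int\big|\hat F_{d|X}(y|x)-F_{d|X}(y|x)\big|\,dy.
$$
Given the cell sizes, each term has expectation at most $n_{dx}^{-1/2}\int\sqrt{F_{d|X}(1-F_{d|X})}\,dy$. The third moment bound makes this integral uniformly bounded on $\mathcal P_C$. Thus $\hat\Gamma_n-\Gamma(P)=O_p(n^{-1/2})$ uniformly on $\mathcal P_C$. Together with Step 1, this proves (ii).

It also shows that $\Pr(\hat\Gamma_n>n^{-1/4})\to0$ uniformly under $H_0$. Under $H_0$ we have $\tau(A)\le\tau(B)$. The Berry–Esseen theorem and the uniform consistency of the sample variances then give $\limsup_n\sup_P\Pr(T_n>z_{1-\alpha})\le\alpha$. This proves (i).

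*Step 3: perturbations that preserve equality.*

Let $\pi_A$ and $\pi_B$ be the regular distributions in (iii), and let $\rho$ be their common distribution of $\Delta$. Let $\mathbb H$ be the Hilbert space of square-integrable vectors $g$ with $\int g_{dx}f_{dx}=0$. Its norm is given by $\|g\|^2=\sum_{d,x}p_{dx}\int g_{dx}^2f_{dx}$.

The functional $\theta$ is represented by the vector with components $\pm(y-m_{dx})/p_{dx}$. This vector has norm $\omega$. The distance from $g$ to $\ker\theta$ is therefore $|\theta(g)|/\omega$.

Let $\mathcal N_0$ consist of the $g\in\mathbb H$ such that:

- $\theta_A(g)=\theta_B(g)=0$;
- each $g_{dx}$ vanishes outside a compact subset of the corresponding open interval $I_d$; and
- both $g_{dx}$ and $g_{dx}f_{dx}$ are bounded.

Vectors with the last two properties are dense in the product of the spaces $L^2(f_{dx})$. A dense subspace intersects any closed subspace of finite codimension in a dense subset of it. Hence $\mathcal N_0$ is dense in $\{g\in\mathbb H:\theta_A(g)=\theta_B(g)=0\}$.

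Since $\rho$ is nondegenerate, there is a bounded function $b$ with $\int b\,d\rho=0$ and $\int\delta\,b(\delta)\,d\rho(\delta)=1$. Put
$$
g^b_{dx}(y)=\mathbb E[b(\Delta)\mid Y_d=y,X=x].
$$
Then $\theta_A(g^b)=\theta_B(g^b)=1$. It follows that $\mathcal N=\mathcal N_0+\mathbb Rg^b$ is dense in $\ker\theta$.

Take $\tilde g=g^0+tg^b\in\mathcal N$. Let $h_x$ be the function constructed in the proof of Proposition 2.1 from $r_d=g^0_{dx}f_{dx}$. It is bounded and compactly supported in the rectangle of $\pi_x$. For large $n$,
$$
\left(1+\frac{t\,b(y_1-y_0)}{\sqrt n}\right)\pi_x+\frac{h_x}{\sqrt n}\,dy_1dy_0
$$
is therefore a probability measure. Its marginal densities are $f_{dx}(1+\tilde g_{dx}/\sqrt n)$. Its distribution of effects is $(1+tb/\sqrt n)\rho$ in both subgroups. Thus $P_{n,\tilde g}$ is compatible with equality, and it belongs to a fixed $\mathcal P_C$, for all large $n$.

*Step 4: part (iii).*

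Let $e=\|g-\tilde g\|$. The scores are bounded, so a Taylor expansion applies to the log likelihood ratio of the sample for $P_{n,g}$ against $P_{n,\tilde g}$. It converges to $N(-e^2/2,e^2)$ under $P_{n,\tilde g}$ and to $N(e^2/2,e^2)$ under $P_{n,g}$.

By Step 3, $\limsup_n\mathbb E_{P_{n,\tilde g}}[\psi_n]\le\alpha$. The Neyman–Pearson lemma, used as in van der Vaart (1998, Chapter 15), yields
$$
\limsup_n\mathbb E_{P_{n,g}}[\psi_n]\le\Phi(e-z_{1-\alpha}).
$$
The infimum of $e$ over $\tilde g\in\mathcal N$ is $\theta(g)/\omega$. This proves the inequality. Only distributions compatible with equality were used.

Finally, $T_n$ converges to $N(\theta(g)/\omega,1)$ under $P_{n,g}$. Since $\psi_n^*$ rejects whenever $T_n>z_{1-\alpha}$, the limit inferior of its power is at least the bound. By (i), its limit superior is at most the bound. ∎
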